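# Estimating Derivatives under Deterministic Rounding Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moré–Wild theory of difference parameters treats computational noise as independent and identically distributed, yet it is applied to deterministic programs. We determine what is true of this model for a fixed floating-point program with analytic operations and no identically zero intermediate result, at almost every base point, as the unit roundoff $u$ tends to zero. On a small equally spaced stencil, with position and spacing randomized on scales much larger than $u$, the noise is asymptotically a function of a random polynomial sequence on a torus. It is pairwise independent, which justifies the Moré–Wild error formula and difference parameter, but it is not independent.

The dependence can be exploited. For nondegenerate programs that satisfy a Diophantine condition, $K$ black-box evaluations give the derivative of the mean of the computed function with expected error $u/K$, up to a power of $\log(1/u)$, for $K$ up to a small power of $1/u$. Apart from that factor, this rate is optimal for nonadaptive methods. The stochastic model limits linear difference formulas to $u/\sqrt K$.

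## 1 Introduction

A program returns the values

$$f(t)=f_s(t)+\varepsilon(t), \tag{1}$$

where $f_s$ is smooth and $\varepsilon$ is noise, and we want the derivative of the smooth part from values of $f$ alone. Directional derivatives in several variables reduce to this problem by restriction to a line.

Two descriptions of the noise are in common use. The first assumes only a bound on $|\varepsilon|$ and leads to upper bounds on the error; see Shi et al. [14]. The second, used by Moré and Wild [12], assumes that the values $\varepsilon(t)$ are independent and identically distributed (iid) with standard deviation $\varepsilon_f$. With $\mu=|f_s''|$, it predicts the mean squared error $\phi(h)$ of a forward difference and the best difference parameter $h_M$:

$$\phi(h)=\frac14\mu^2h^2+2\frac{\varepsilon_f^2}{h^2},\qquad h_M=8^{1/4}\Big(\frac{\varepsilon_f}{\mu}\Big)^{1/2}. \tag{2}$$

Random noise is also assumed in the analysis of the ECnoise estimator of $\varepsilon_f$ [10, 11] and in recent work on calibrating differences [9].

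Moré and Wild observe that deterministic noise violates their assumption and that the predictions hold anyway. This raises two questions. Why does the model work? Are the limits that it places on accuracy real? We answer both for the rounding noise of a fixed program in the limit of high precision. We make no probabilistic assumption on the rounding errors. The only randomness is in the choice of evaluation points.

Section 2 defines *regular* programs, whose operations are analytic and whose exact intermediate results do not vanish. We show that their noise is exactly a function of a rapidly moving point on a torus. The representation allows ties, directed rounding, and algebraic relations among the intermediate results.

Section 3 finds the limiting joint law of the noise on a randomized equally spaced stencil, at almost every base point. Any two values are asymptotically iid, which is all that (2) requires. However, $k+2$ consecutive values are never asymptotically iid when the spacing is much smaller than $u^{1/(k+1)}$.

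Section 4 shows that this dependence is useful. Under a nondegeneracy condition, an average of $N$ values with random spacing of order $h$, where $u\ll h\ll\sqrt u$, reduces the noise by a factor of $N$, up to logarithms. For $h\gg\sqrt u$ and nonaffine $f_s$, the factor is at most of order $\sqrt N$.

Section 5 turns this result into an algorithm for derivatives. Under an additional Diophantine condition, it attains the rate $u/K$ stated in the abstract, and we prove a matching lower bound for nonadaptive methods. Section 6 verifies the conditions for programs built from arithmetic operations, square roots, and rational constants, when no computed quantity is constant. It also discusses the limitations of the results.

## 2 Background

We use binary floating-point numbers with $p$ significant bits and unbounded exponent range, and we set $u=2^{-p}$. The map $\mathrm{fl}$ is rounding to nearest with ties to even, or one of the three directed roundings. A *program* is a recursion

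$$v_0=t,\qquad v_i=\mathrm{fl}\big(\varphi_i(v_0,\dots,v_{i-1})\big)\quad(1\le i\le m),\qquad f(t)=v_m, \tag{3}$$

where $m$ and the operations $\varphi_i$ do not depend on $p$. The input $t$ is real, so a routine with a floating-point argument begins with $v_1=\mathrm{fl}(t)$. Omitting $\mathrm{fl}$ gives the exact values $g_i(t)$, and we set $f_s=g_m$.

The program is *regular* on a compact interval $I$ if the following conditions hold for $1\le i\le m$:

- $\varphi_i$ is real analytic near its exact arguments for all $t\in I$;
- $g_i$ has no zero in $I$, and $f_s$ is not constant;
- if $g_i$ is not constant, then $|g_i|$ is nowhere a power of two on $I$.

If the operations are analytic, no $g_i$ vanishes identically, and $f_s$ is not constant, then these conditions hold near every point outside a discrete set.

Branches and stopping tests are also covered, provided that the exact run at the base point terminates and compares only unequal quantities. For nearby $t$ and large $p$ the path is then fixed. For an iterative solver, $f_s$ is the output of the truncated iteration in exact arithmetic.

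All limits are taken as $p\to\infty$, and $p$ is always assumed sufficiently large. Unless stated otherwise, the positive constants $C$ and $c$ depend only on the program and $I$. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$.

**Lemma 2.1** *Assume that the program is regular. There are an analytic map $\Gamma:I\to\mathbb R^d$, with $1\le d\le m$, and uniformly bounded functions $F_p:I\times\mathbb T^d\to\mathbb R$ such that*

$$\varepsilon(t)=u\,F_p\big(t,\Gamma(t)/u\big),\qquad t\in I. \tag{4}$$

*Moreover, $n\cdot\Gamma$ is not constant for any nonzero $n\in\mathbb Z^d$.*

*Proof.* Let $\lambda_i$ be the power of two with $\lambda_i/2\le|g_i|<\lambda_i$, and set $G_i=g_i/(2\lambda_i)$ for $1\le i\le m$. Let $\mathcal L$ be the lattice of all $n\in\mathbb Z^m$ for which $n\cdot G$ is constant. Choose an integer matrix $M$ whose $d$ columns are a basis of the real space $\mathcal L^\perp$. Then

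$$G=q+M\Gamma$$

for a constant vector $q$ and an analytic map $\Gamma$. Row $i$ of $M$ vanishes exactly when $g_i$ is constant.

Given $n\in\mathbb Z^d$, some positive multiple of $n$ equals $M^Tn'$ with $n'\in\mathbb Z^m$. If $n\cdot\Gamma$ is constant, then $n'\in\mathcal L$, and hence $n=0$.

If $|g_i|>\lambda_i/2$, the floating-point numbers near $g_i(t)$ are the multiples of $u\lambda_i$. Thus, for bounded $y$ and any $\theta_i\equiv G_i(t)/u\pmod 1$,

$$\mathrm{fl}\big(g_i(t)+uy\big)=g_i(t)+u\lambda_i\big(r_i(2\theta_i+y/\lambda_i)-2\theta_i\big). \tag{5}$$

Here $r_i$ is the floor, the ceiling, or the nearest integer with ties to even, so that $r_i(x+2)=r_i(x)+2$. If $|g_i|\equiv\lambda_i/2$, then $G_i/u$ is an integer. In this case (5) holds with $\theta_i=0$ and a step function $r_i$ that has values in $\frac12\mathbb Z$ and does not depend on $p$.

The functions

$$\Psi_i(t,u,\xi)=u^{-1}\Big(\varphi_i\big(t,\,g_1(t)+u\xi_1,\dots,g_{i-1}(t)+u\xi_{i-1}\big)-g_i(t)\Big)$$

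are analytic for bounded $\xi$ and small $u$, including $u=0$. For $\gamma\in[0,1]^m$ and $\alpha\in\mathbb R^d$, set $\theta=\gamma+M\alpha$ and define recursively

$$a_i=r_i\big(2\theta_i+\Psi_i(t,u,\xi)/\lambda_i\big),\qquad \xi_i=\lambda_i(a_i-2\theta_i). \tag{6}$$

Since $|\xi_i-\Psi_i|\le\lambda_i$, induction shows that the $\xi_i$ are uniformly bounded for $0\le u\le u_0$. They are also $\mathbb Z^d$-periodic in $\alpha$.

Set $\Phi(t,u,\gamma,\alpha)=\xi_m$. Let $\gamma_p$ be the fractional part of $q/u$, and define $F_p(t,\alpha)=\Phi(t,u,\gamma_p,\alpha)$. For $\alpha=\Gamma(t)/u$, induction with (5) gives $v_i=g_i(t)+u\xi_i$, which proves (4). ■

Let $n_*$ be twice the last row of $M$, so that $n_*\ne0$ and $n_*\cdot\Gamma'=f_s'/\lambda_m$. Since $a_m$ is an integer, there is a constant $z_p$ of modulus one with

$$\mathrm e\big(F_p(t,\alpha)/\lambda_m\big)=z_p\,\mathrm e(-n_*\cdot\alpha). \tag{7}$$

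Given a base point $t_0$, let $X_p=F_p(t_0,\alpha)$ with $\alpha$ uniform on $\mathbb T^d$. We define the *noise level* of the program by

$$\varepsilon_f=u\,\mathrm{Var}\{X_p\}^{1/2}. \tag{8}$$

By (7), $X_p/\lambda_m$ is uniform modulo one. Hence $u\lambda_m/\sqrt{12}\le\varepsilon_f\le Cu$.

The functions $F_p$ are discontinuous and need not converge, so we must control their discontinuities uniformly in $p$. We use the following facts about globally subanalytic functions [15]:

- The class contains the semialgebraic functions and the restriction to a compact box of any function analytic near that box.
- It is closed under composition and under finite-valued suprema over semialgebraic ranges of some of the variables.
- If $\psi(x,y)$ is in the class and $x$ is scalar, then the domain of $\psi(\cdot,y)$ splits into points and intervals on which $\psi(\cdot,y)$ is constant or strictly monotone. The number of pieces is bounded independently of $y$.

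**Lemma 2.2** *Assume that the program is regular, and set*

$$\mathrm{osc}_p(r)=\int_{\mathbb T^d}\sup\big\{|F_p(t,\alpha')-F_p(t_0,\alpha)|:\ |t-t_0|\le p^{-2},\ \|\alpha'-\alpha\|_\infty\le r\big\}\,d\alpha .$$

*For almost every $t_0\in I$, we have $\mathrm{osc}_p(r)\le Cr+o(1)$, uniformly for $0\le r\le1$.*

*Proof.* By (6), $\Phi$ is globally subanalytic when $\alpha$ is restricted to a box. Let $\Phi^{(0)}$ be its supremum over all $t\in I$ with $|t-t_0|\le s$. Let $\Phi^{(i)}$ be the supremum of $\Phi^{(i-1)}$ over shifts of $\alpha_i$ by at most $r$. These functions are bounded and globally subanalytic in $(t_0,\alpha,u,\gamma,r,s)$. Their variation in any one variable is therefore uniformly bounded.

A function $\psi$ of variation $B$ on an interval satisfies

$$\int\Big(\sup_{|y-x|\le r}\psi(y)-\psi(x)\Big)dx\le 2rB.$$

Applying this inequality in each variable gives

$$\int_{\mathbb T^d}\big(\Phi^{(d)}-\Phi^{(0)}\big)\,d\alpha\le Cr,\qquad \int_I\int_{\mathbb T^d}\big(\Phi^{(0)}-\Phi\big)\,d\alpha\,dt_0\le Cs.$$

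Take $u=2^{-p}$, $\gamma=\gamma_p$, and $s=p^{-2}$. The second bound is summable in $p$, so its inner integral tends to zero for almost every $t_0$. The same argument applies to $-\Phi$. ■

We call an interior point $t_0$ of $I$ *generic* if the conclusion of Lemma 2.2 holds and if $n\cdot\Gamma^{(l)}(t_0)\ne0$ for all $n\in\mathbb Z^d$ and $l\ge1$ with $n\cdot\Gamma^{(l)}\not\equiv0$. Almost every point is generic.

## 3 The Noise on a Difference Stencil

Fix $\eta\in(0,1]$. Let $U$ and $V$ be independent and uniform on $[0,1]$ and $[1,1+\eta]$, respectively. For $j$ in a fixed finite set of integers, define

$$\tau_j=t_0+wU+jhV,\qquad Y_j=\varepsilon(\tau_j)/u. \tag{9}$$

The scales $w$ and $h$ depend on $p$. We call them *admissible* if

$$w/u\to\infty,\qquad w=o(p^{-2}),\qquad h/u\to\infty,\qquad h=O(u^a)\ \text{ for some } a>0.$$

Some randomization of the step is needed. For example, if $f(t)=\mathrm{fl}(t)$ on $(1,2)$, then $\varepsilon(t+h)=\varepsilon(t)$ whenever $h$ is a multiple of $4u$.

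Every subsequence of admissible scales has a further subsequence on which, for some $k\ge1$,

$$h^k/u\to\infty,\qquad h^{k+1}=O(u). \tag{10}$$

For $l\ge0$, let $L_l=\{n\in\mathbb Z^d:n\cdot\Gamma^{(l)}\equiv0\}$, and let $T_l\subseteq\mathbb T^d$ be the subgroup annihilated by $L_l$. Lemma 2.1 shows that $T_0=T_1=\mathbb T^d$. If $\alpha$ is uniform on $T_l$ and $n\notin L_l$, then $n\cdot\alpha$ is uniform on $\mathbb T$, because no nonzero multiple of $n$ lies in $L_l$.

We call two sequences of uniformly bounded random vectors *equivalent* if they can be coupled so that their expected distance tends to zero.

**Theorem 3.1** *Assume that the program is regular, $t_0$ is generic, and the scales are admissible and satisfy (10). Let $\alpha_l$ be uniform on $T_l$, with $V,\alpha_0,\dots,\alpha_k$ independent, and set*

$$Z_j=\alpha_0+j\alpha_1+\dots+j^k\alpha_k+(jV)^{k+1}\beta,\qquad \beta=\frac{h^{k+1}\,\Gamma^{(k+1)}(t_0)}{(k+1)!\,u}.$$

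*Then $\big(V,(Y_j)_j\big)$ is equivalent to $\big(V,(F_p(t_0,Z_j))_j\big)$.*

*Proof.* Expansion about $\tau_0$ gives, uniformly in $U$ and $V$,

$$\frac{\Gamma(\tau_j)}u=\sum_{l=0}^kj^lA_l+(jV)^{k+1}\beta+o(1),\qquad A_l=\frac{(hV)^l\,\Gamma^{(l)}(\tau_0)}{l!\,u}.$$

Modulo one, $A_l$ lies in $T_l$. We claim that $(U,V,A_0,\dots,A_k)$ converges in law to $(U,V,\alpha_0,\dots,\alpha_k)$, with independent components. By Weyl's criterion, it suffices to prove that

$$\mathrm E\{\chi(U,V)\,\mathrm e(S)\}\to0,\qquad S=\sum_{l=0}^k n_l\cdot A_l,$$

whenever $\chi$ is smooth and $n_l\notin L_l$ for some $l$. Take the least such $l$. The earlier terms of $S$ then vanish identically.

If $l=0$, then

$$\partial_US=\frac wu\big(n_0\cdot\Gamma'(t_0)+o(1)\big),\qquad \partial_U^2S=O(w^2/u).$$

If $l\ge1$, then

$$\partial_VS=\frac{h^l}u\Big(\frac{V^{l-1}}{(l-1)!}\,n_l\cdot\Gamma^{(l)}(t_0)+o(1)\Big),\qquad\partial_V^2S=O(h^l/u).$$

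The leading coefficients are nonzero because $t_0$ is generic. One integration by parts bounds the expectation by $O(u/w)$ in the first case and by $O(u/h^l)$ in the second. This proves the claim.

Skorokhod's theorem provides a coupling in which this convergence is almost sure. Since $\beta$ is bounded, the distance in $\mathbb T^d$ between $\Gamma(\tau_j)/u$ and $Z_j$ then tends to zero. Each $Z_j$ is uniform on $\mathbb T^d$, and $|\tau_j-t_0|\le p^{-2}$. Hence, for each fixed $r\in(0,1]$, (4) and Lemma 2.2 give

$$\mathrm E\,|Y_j-F_p(t_0,Z_j)|\le \mathrm{osc}_p(r)+o(1)\le Cr+o(1).$$

Since $r$ is arbitrary, the result follows. ■

We say that a collection of the $Y_j$ is *asymptotically iid* if, jointly with $V$, it is equivalent to independent copies of $X_p$ that are independent of $V$.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, the following statements hold.*

*(a) Any two of the $Y_j$ are asymptotically iid.*

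*(b) If no integer combination of $g_1,\dots,g_m$ is a nonconstant polynomial of degree less than $k$, then any $k+1$ of the $Y_j$ are asymptotically iid.*

*(c) If $h^{k+1}=o(u)$, then $Y_0,\dots,Y_{k+1}$ are not asymptotically iid.*

*Proof.* An integer matrix with nonzero determinant maps a torus onto itself and preserves the uniform measure. For (a), condition on $V,\alpha_2,\dots,\alpha_k$ and apply this fact to the map $(\alpha_0,\alpha_1)\mapsto(\alpha_0+i\alpha_1,\alpha_0+j\alpha_1)$. In (b) we have $T_l=\mathbb T^d$ for $l\le k$, and the same argument applies with a Vandermonde matrix.

For (c), let $\Delta$ be the forward difference in $j$. The values $f(\tau_j)$ are multiples of $u\lambda_m$, and $\Delta^{k+1}f_s(\tau_0)=o(u)$. Thus $\mathrm e(\Delta^{k+1}Y_0/\lambda_m)\to1$. For independent copies of $X_p$, this quantity has mean zero by (7). ■

Part (b) shows that the count in (c) is sharp. Its hypothesis fails for $k\ge2$ if the program rounds a nonconstant affine function of $t$. Part (a) has no such restriction, and it suffices for the mean square theory.

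**Theorem 3.3** *Assume that the program is regular, $t_0$ is generic, and the scales are admissible. Suppose that $\mu=|f_s''(t_0)|>0$, and define $\varepsilon_f$ by (8) and $\phi$ by (2). Then*

$$\mathrm E\Big\{\Big(\frac{f(\tau_0+hV)-f(\tau_0)}{hV}-f_s'(\tau_0)\Big)^2\Big\}=(1+o(1))\,\mathrm E\{\phi(hV)\}.$$

*In particular, $h_M$ is optimal among admissible steps to within a factor $(1+\eta)^2+o(1)$. Moreover, if $l$ is fixed and $h^l=o(u)$, then*

$$\mathrm E\big\{(\Delta^lf(\tau_0))^2\big\}=(1+o(1))\binom{2l}{l}\varepsilon_f^2 .$$

*Proof.* By passing to subsequences we may assume (10). Let $R=\sum_j\omega_j\varepsilon(\tau_j)$, with fixed weights that sum to zero. For continuous $\chi$, Corollary 3.2(a) gives

$$\mathrm E\{\chi(V)R\}=o(u),\qquad \mathrm E\{\chi(V)R^2\}=\varepsilon_f^2\,\mathrm E\{\chi(V)\}\sum_j\omega_j^2+o(u^2). \tag{11}$$

The error of the forward difference is

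$$\tfrac12\big(f_s''(t_0)+o(1)\big)hV+\frac{\varepsilon(\tau_1)-\varepsilon(\tau_0)}{hV}.$$

By (11), its mean square is $\mathrm E\{\phi(hV)\}+o(h^2+u+u^2/h^2)$. The remainder is negligible because $\mu>0$ and $\varepsilon_f\ge cu$.

The claim about $h_M$ follows from $\phi(h_MV)\le(1+\eta)^2\min\phi$. The last claim follows from (11) with binomial weights, since $\Delta^lf_s(\tau_0)=o(u)$. ■

The last formula says that the scaled squared differences used by ECnoise are asymptotically unbiased. Identity (11) applies equally to the central differences for $f'$ and $f''$ in [12].

Equidistribution has long been used to study rounding. Voevodin [16] and Diamond and Vladimirov [5] obtained asymptotic laws for the errors within one run of a linear transformation or a discretized dynamical system. Gray [6] used Weyl's theorem to find the noise spectra of particular quantizers. The limited independence of random polynomials goes back to Joffe [8], and patterns in the errors at neighboring inputs are known from an example of Kahan [7, Section 1.17]. Theorem 3.1 gives the joint law across nearby inputs for every regular program.

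## 4 Averaging the Noise

When $u\ll h\ll\sqrt u$, the phases in Theorem 3.1 form an arithmetic progression on the torus. Such a progression is usually distributed much more evenly than independent points. To exploit this, we need the discontinuities of $F_p$ to be nearly flat.

We call a regular program *nondegenerate* if each $\varphi_i$ either is affine or satisfies

$$\sum_{j,l=0}^{i-1}\partial_j\partial_l\varphi_i\big(g_0(t),\dots,g_{i-1}(t)\big)\,g_j'(t)\,g_l'(t)\ne0,\qquad t\in I. \tag{12}$$

Define the linearized noise, its average, and the *mean* of the computed function by

$$F_p^0(t,\alpha)=\Phi(t,0,\gamma_p,\alpha),\qquad b_p(t)=\int_{\mathbb T^d}F_p^0(t,\alpha)\,d\alpha,\qquad \bar f=f_s+u\,b_p.$$

The next lemma implies that $b_p(t_0)=\mathrm E\{X_p\}+O(u)$. Thus $\bar f$ plays the role of the expected value $\mathrm E\{f\}$, whose derivative is the target in [12].

**Lemma 4.1** *Assume that the program is nondegenerate, and let $t_0\in I$. There are at most $C$ hyperplanes that cut $[0,1]^d$ into cells on whose interiors $F_p^0(t_0,\cdot)$ is affine, with gradient $-\lambda_mn_*$. Moreover, $F_p(t,\alpha)=F_p^0(t_0,\alpha)$ whenever $\alpha\in[0,1]^d$ is farther than $C(u+|t-t_0|)$ from these hyperplanes.*

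*Proof.* For $\alpha\in[0,1]^d$, the numbers $a_i$ in (6) lie in a fixed finite set, and only finitely many jump points $y$ of $r_i$ are relevant. By induction on $i$, all the $a_i$ are determined by the signs, including zero, of the finitely many functions

$$H_{i,a,y}(t,u,\alpha)=2\theta_i+\lambda_i^{-1}\Psi_i\Big(t,u,\big(\lambda_j(a_j-2\theta_j)\big)_{j<i}\Big)-y. \tag{13}$$

Here $\theta=\gamma_p+M\alpha$, and $\gamma_p$ is held fixed when the argument $u$ varies. Each $H(t_0,0,\cdot)$ is affine, and we take the zero sets of the nonconstant ones as the hyperplanes. Then $a_m$ is constant on each open cell, which proves the first claim.

If $\varphi_i$ is affine, then $H$ does not depend on $(t,u)$. Otherwise,

$$|H(t,u,\alpha)-H(t_0,0,\alpha)|\le C(u+|t-t_0|).$$

In this case the derivative of $H(t_0,0,\cdot)$ in the direction $\Gamma''(t_0)$ is

$$\lambda_i^{-1}\Big(g_i''-\sum_{j<i}\partial_j\varphi_i\,g_j''\Big)(t_0).$$

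By the chain rule, this is $\lambda_i^{-1}$ times the quantity in (12). The gradient of $H(t_0,0,\cdot)$ is therefore bounded away from zero. Hence all signs agree at the stated distance from the hyperplanes. ■

**Lemma 4.2** *Assume that the program is nondegenerate, and let $t_0\in I$, $N\ge2$, and $C_0>0$. There are smooth functions $F^\pm$ on $\mathbb T^d$ such that*

$$F^-(\alpha)\le F_p(t,\alpha')\le F^+(\alpha)\quad\text{whenever}\quad u+|t-t_0|+|\alpha'-\alpha|\le C_0/N.$$

*Their Fourier coefficients satisfy*

$$|\widehat F^\pm(0)-b_p(t_0)|\le\frac CN,\qquad \sum_n|\widehat F^\pm(n)|\le C(\log N)^{d+1},\qquad\sum_{|n|>N^2}|\widehat F^\pm(n)|\le\frac CN,$$

*where $C$ may also depend on $C_0$.*

*Proof.* Divide the cells of Lemma 4.1 into at most $C$ simplices. For a simplex $P$, let $\Lambda_P$ be the affine function that equals $F_p^0(t_0,\cdot)$ inside $P$. Let $\ell_0,\dots,\ell_d$ be the signed distances to the hyperplanes of its facets, positive inside $P$.

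Choose fixed smooth monotone functions $s_0$ and $s_1$ such that $s_0$ rises from $0$ to $1$ on $[1,2]$, and $s_1$ falls from $1$ to $0$ on $[\sqrt d,\sqrt d+1]$, both being constant elsewhere. Set

$$\chi(x)=s_0(Nx/C_1)\,s_1(x),\qquad \chi_P=\prod_{i=0}^d\chi(\ell_i).$$

With $B=\sup|\Phi|$, let $F^\pm$ be the periodic extension of

$$\pm\Big(B+\frac{C_2}N\Big)+\sum_P(\Lambda_P\mp B)\,\chi_P .$$

The functions $\chi_P$ have disjoint supports in the interior of the cube. If all of them vanish at $\alpha$, the required inequalities are immediate. If $\chi_P(\alpha)>0$, then $\alpha$ is at least $C_1/N$ from the boundary of $P$. For large $C_1$, Lemma 4.1 gives

$$F_p(t,\alpha')=\Lambda_P(\alpha')=\Lambda_P(\alpha)+O(1/N).$$

For large $C_2$, the value $F^+(\alpha)$ is then a convex combination of two upper bounds for $F_p(t,\alpha')$. The argument for $F^-$ is the same.

We have $\sum_P\chi_P=1$ outside a set of volume $O(1/N)$. This proves the bound on $\widehat F^\pm(0)$.

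Integration by parts gives $|\widehat\chi(x)|\le C\min\{1,|x|^{-1},Nx^{-2}\}$, so $\|\widehat\chi\|_1\le C\log N$. Fourier inversion in each factor of $\chi_P$ yields

$$\chi_P(\alpha)=\int_{\mathbb R^d}\mathrm e(\zeta\cdot\alpha)\,d\nu(\zeta),$$

where the measure $\nu$ has total variation at most $C(\log N)^{d+1}$. Let $\psi$ be the product of $\Lambda_P\mp B$ with a fixed smooth cutoff that equals one on the cube. The $n$th coefficient of $(\Lambda_P\mp B)\chi_P$ is $\int\widehat\psi(n-\zeta)\,d\nu(\zeta)$. Since $\sum_n|\widehat\psi(n-\zeta)|\le C$ for all $\zeta$, the second bound follows.

Finally, the derivatives of $F^\pm$ of order $2d+1$ are $O(N^{2d+1})$. Thus $|\widehat F^\pm(n)|\le C(N/|n|)^{2d+1}$, and summing over $|n|>N^2$ gives the third bound. ■

For $V$ uniform on $[1,2]$, define the average

$$\mathcal A_N(t)=\frac1{2N+1}\sum_{|j|\le N}f(t+jhV).$$

Sums of function values are formed exactly, here and in Section 5.

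**Theorem 4.3** *Assume that the program is nondegenerate. Let $N\ge2$ and $[t_0-2Nh,t_0+2Nh]\subseteq I$, and suppose that*

$$N^3h^2\le u,\qquad h\,|n\cdot\Gamma'(t_0)|\ge u\quad\text{for all } n\in\mathbb Z^d \text{ with } 0<|n|\le N^2. \tag{14}$$

*Then*

$$\mathrm E\,|\mathcal A_N(t_0)-\bar f(t_0)|\le C\,u\,\frac{(\log N)^{d+2}}N .$$

*For generic $t_0$ and fixed $N$, condition (14) holds for large $p$ whenever $h/u\to\infty$ and $h^2/u\to0$.*

*Proof.* Condition (14) implies that $h\ge cu$, and hence $N^3\le C/u$. It follows that $u$, $Nh$, and $N^2h^2/u$ are all $O(1/N)$.

By symmetry, the average of $f_s$ over the nodes is $f_s(t_0)+O(u/N)$. Also,

$$\frac{\Gamma(t_0+jhV)}u=\frac{\Gamma(t_0)}u+jV\,\frac{h\,\Gamma'(t_0)}u+O(1/N).$$

We bound the noise above and below by Lemma 4.2 and expand $F^\pm$ in Fourier series. This gives

$$\frac{|\mathcal A_N(t_0)-\bar f(t_0)|}u\le\frac CN+\sum_{0<|n|\le N^2}\big(|\widehat F^+(n)|+|\widehat F^-(n)|\big)\,|D_N(Vx_n)|,$$

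where

$$x_n=\frac{h\,n\cdot\Gamma'(t_0)}u,\qquad D_N(x)=\frac1{2N+1}\sum_{|j|\le N}\mathrm e(jx).$$

Since $D_N$ has period one and $|x_n|\ge1$,

$$\mathrm E\,|D_N(Vx_n)|\le2\int_0^1|D_N(x)|\,dx\le C\,\frac{\log N}N .$$

Lemma 4.2 now gives the bound. The last statement holds because $n\cdot\Gamma'(t_0)\ne0$ at a generic point for every $n\ne0$. ■

The use of the mean absolute error matters. Under the sampling (9), pairwise independence forces the variance of the averaged noise to be asymptotic to $\varepsilon_f^2/(2N+1)$. That variance comes from rare resonant spacings, so a mean square analysis does not reveal the gain.

The next result shows that the gain disappears when the spacing exceeds $\sqrt u$.

**Theorem 4.4** *Assume that the program is regular, $f_s$ is not affine, and $t_0$ is generic. There is a $c>0$, which may depend on $t_0$, with the following property. For all admissible scales with $h^2/u\to\infty$ and every fixed $N\ge1$,*

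$$\liminf_{p\to\infty}\ \inf_{b\in\mathbb R}\ \mathrm E\,\Big|\frac1{2N+1}\sum_{|j|\le N}Y_j-b\Big|\ge\frac c{\sqrt N}.$$

*Proof.* Write $F_p$ for $F_p(t_0,\cdot)$. We first show that

$$\liminf_{p\to\infty}\ \sup_{n\notin L_2}|\widehat F_p(n)|>0.$$

By Lemma 2.2 and the Kolmogorov–Riesz criterion, the sequence $F_p$ is relatively compact in $L^1(\mathbb T^d)$. If the claim failed, some limit $F$ would be invariant under translation by $T_2$. So would $\mathrm e(F/\lambda_m)$. Then (7) would give $n_*\in L_2$, that is, $f_s''\equiv0$.

We may assume (10) with $k\ge2$. By Theorem 3.1, we may replace $Y_j$ by $F_p(Z_j)$. Fix $n\notin L_2$. Taking the $n$th Fourier coefficient in $\alpha_0$ gives

$$\mathrm E\,\Big|\sum_j\big(F_p(Z_j)-b\big)\Big|\ge|\widehat F_p(n)|\ \mathrm E|W|,\qquad W=\sum_j\mathrm e\big(n\cdot(Z_j-\alpha_0)\big).$$

Conditional on $V,\alpha_3,\dots,\alpha_k$, we have $W=\sum_j\sigma_j\,\mathrm e(jx+j^2y)$, where $|\sigma_j|=1$ and $x,y$ are independent and uniform on $\mathbb T$. An unordered pair of integers is determined by its sum and its sum of squares. Hence

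$$\mathrm E|W|^2=2N+1,\qquad \mathrm E|W|^4\le2(2N+1)^2.$$

Hölder's inequality gives $\mathrm E|W|\ge\sqrt N$, and the result follows. ■

For a single quantizer, the advantage of deterministic over random dither is known [3]. The proof of Theorem 4.3 follows the Fourier approach to the discrepancy of Kronecker sequences, for which Schmidt [13] and Beck [1] proved polylogarithmic bounds on boxes. Lemmas 2.1 and 4.1 make this approach applicable to the accumulated error of an unknown nonlinear program.

## 5 An Algorithm for Derivative Estimates

We combine the averages of Section 4 with a central difference of high order. The algorithm is linear and nonadaptive, and it needs no information about the program except the precision. It uses $K=2p(2N+1)$ evaluations.

**Algorithm 5.1** ***Averaged central difference.***

> *Set $h=u^{3/4}$ and $\delta=p^{-3}$, and draw $V$ uniformly from $[1,2]$.*
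>
> *Compute $\mathcal A_N(t_0+i\delta)$ for $0<|i|\le p$.*
>
> *Return*
> $$D=\frac1\delta\sum_{0<|i|\le p}\omega_i\,\mathcal A_N(t_0+i\delta),\qquad \omega_i=\frac{(-1)^{i+1}(p!)^2}{i\,(p-i)!\,(p+i)!}.$$

We call a regular program *Diophantine* if, for some $A\ge0$,

$$\max_I|n\cdot\Gamma'|\ge c\,|n|^{-A}\qquad\text{for all nonzero } n\in\mathbb Z^d. \tag{15}$$

We call it *balanced* if rounding is to nearest, no $g_i$ is constant, and every constant integer combination of $g_1,\dots,g_m$ is a dyadic rational.

**Lemma 5.2** *Assume that the program is nondegenerate. For almost every $t_0$ there is a constant $C=C(t_0)$ such that, for large $p$, the function $b_p$ is analytic on $|t-t_0|\le p^{-2}$ and satisfies $|b_p^{(l)}|\le C^{l+1}l!$ there for all $l$. If the program is also balanced, then $b_p\equiv0$.*

*Proof.* Consider the nonconstant affine functions $H(t,0,\cdot)$ of (13), together with the functions $\alpha_i$ and $1-\alpha_i$. Their gradients are analytic in $t$ and independent of $\gamma_p$. Their constant terms are analytic in $t$ and affine in $\gamma_p$. The remaining functions in (13) come from affine operations and do not depend on $t$.

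Exclude the zeros of those $d\times d$ minors of the gradients that do not vanish identically. Now consider the minors of order $d+1$ formed from the gradients and constant terms. For each $\gamma_p$, such a minor either vanishes identically or has a bounded number of zeros, by the monotonicity property in Section 2. By the Borel–Cantelli lemma, for almost every $t_0$ and all large $p$, none of these isolated zeros lies within $p^{-2}$ of $t_0$.

The value of one of the affine functions at a vertex of the arrangement is, up to sign, a quotient of minors. Its sign is therefore constant for $|t-t_0|\le p^{-2}$. Each closed face in the cube is the convex hull of the vertices that satisfy its sign conditions. Thus the face structure, and the value of $a_m$ on each cell, are constant on this interval.

Integrating over a barycentric subdivision expresses $b_p$ as one of finitely many polynomials in $\gamma_p$ and the coordinates of the vertices. By Cramer's rule, the vertices extend to uniformly bounded analytic functions on a complex disk about $t_0$ that does not depend on $p$. Cauchy's estimate gives the derivative bounds.

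Suppose now that the program is balanced. The lattice $\mathcal L$ is a direct summand of $\mathbb Z^m$, so the homomorphism $n\mapsto n\cdot G$ from $\mathcal L$ to the dyadic rationals extends to $\mathbb Z^m$. We may therefore take $q$ dyadic in Lemma 2.1. This change only translates $\alpha$, and it gives $\gamma_p=0$ for large $p$. Each $r_i$ is odd and each $\Psi_i(t,0,\cdot)$ is linear. By (6), $F_p^0(t,\cdot)$ is odd, and hence its integral is zero. ■

**Theorem 5.3** *Assume that the program is nondegenerate and Diophantine. There is a $\kappa>0$ such that, for almost every $t_0\in I$, all sufficiently large $p$, and all $2\le N\le u^{-\kappa}$, Algorithm 5.1 satisfies*

$$\mathrm E\,|D-\bar f'(t_0)|\le C\,p^{m+7}\,\frac uK .$$

*If the program is also balanced, then $\bar f'(t_0)=f_s'(t_0)$.*

*Proof.* Let $\mathcal W$ be the real span of the components of $\Gamma'$, with the maximum norm on $I$. A nonzero analytic function vanishes only to finite order. By compactness of $I$ and of the unit sphere of $\mathcal W$, there is an $r\ge1$ such that

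$$\max_{0\le l\le r}|\psi^{(l)}(t)|\ge c\,\|\psi\|,\qquad \psi\in\mathcal W,\quad t\in I. \tag{16}$$

The derivatives of order at most $r+1$ are bounded by $C\|\psi\|$. Hence $I$ splits into boundedly many intervals, on each of which one derivative stays above half the bound in (16).

Van der Corput's sublevel estimate [2] states that if $|\psi^{(l)}|\ge1$ on an interval, with $l\ge1$, then $|\psi|\le s$ on a subset of measure at most $C_ls^{1/l}$. Consequently, for nonzero $\psi\in\mathcal W$,

$$\mathrm{meas}\{t\in I:|\psi(t)|\le s\|\psi\|\}\le Cs^{1/r}.$$

Let $B_p$ be the set of $t\in I$ such that $|n\cdot\Gamma'(t)|<u^{1/4}$ for some $n$ with $0<|n|\le u^{-2\kappa}$. By (15),

$$\mathrm{meas}\,B_p\le C\,u^{(1/4-2\kappa A)/r-2\kappa d}.$$

Choose $\kappa\le1/6$ so that this exponent is positive. Then $\sum_pp\,\mathrm{meas}\,B_p$ is finite. For almost every $t_0$ and all large $p$, none of the points $t_0+i\delta$ lies in $B_p$. Thus (14) holds at all of these points.

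Since $|\omega_i|\le1/|i|$, Theorem 4.3 shows that replacing each average by the corresponding value of $\bar f$ changes $D$, in expected absolute value, by at most

$$C\,p^3\log p\ \frac{u(\log N)^{d+2}}N\le C\,p^{m+7}\,\frac uK .$$

The $\omega_i$ are the weights of the central difference of order $2p$. By Lemma 5.2, its truncation error on $\bar f$ is at most

$$\frac{(p!)^2}{(2p+1)!}\,\delta^{2p}\max|\bar f^{(2p+1)}|\le C(t_0)^{2p+2}\,p^{-4p}=o(u^2).$$

This proves the bound. The last statement follows from Lemma 5.2. ■

For a balanced program, the choice $N\approx u^{-\kappa}$ gives the derivative of the exact-arithmetic function with expected error at most $u^{1+\kappa-o(1)}$. The last result of this section shows that the stochastic model does not permit the rate $u/K$ for a linear formula. It also shows that no nonadaptive method has a better rate.

**Theorem 5.4** *(a) Replace the noise of a regular program by iid copies of $uX_p$. Consider a linear formula for the derivative that is exact for affine functions and whose $K$ nodes in $I$ and weights are chosen independently of the noise. Its mean absolute error is at least $cu/\sqrt K$.*

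*(b) Consider any method, possibly randomized, that selects $K=K_p\ge1$ nodes before seeing any function value and has no other access to the program. There is a nondegenerate, Diophantine, balanced program on $[1.1,1.2]$ with the following property. For a set of base points of positive measure, the expected error of the method is at least $u/(320K)$ for infinitely many $p$.*

*Proof.* (a) Condition on the nodes $x_i$ and the weights $\omega_i$. Exactness gives $\sum\omega_i=0$ and $\sum\omega_i(x_i-t_0)=1$, so that $\sum\omega_i^2\ge1/(K|I|^2)$. The noise term $R$ therefore has mean zero and variance at least $cu^2/K$.

Since $X_p$ is bounded and its variance is bounded below, $\mathrm E\{R^4\}\le C\,\mathrm E\{R^2\}^2$. Hölder's inequality gives $\mathrm E|R|\ge cu/\sqrt K$. Finally, $\mathrm E|R+y|\ge\frac12\mathrm E|R|$ for any truncation error $y$.

(b) For $a\in[1.1,1.2]$, consider the program

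$$v_1=\mathrm{fl}(t),\qquad v_2=\mathrm{fl}(av_1),$$

with rounding to nearest. It has all three properties unless $a$ is rational or a Liouville number, and $f_s'=a$.

Fix $t_0$, $p$, and the random choices of the method. Each observed value is a monotone step function of $a$ with at most $1/u$ jumps. The estimate thus takes at most $2K/u$ values as $a$ varies. Its error is at most $u/(160K)$ on at most a quarter of the range of $a$.

By Fubini's theorem and Markov's inequality, on at least half of this range the error exceeds $u/(160K)$ with probability at least $1/2$. The pairs $(a,t_0)$ for which this happens for infinitely many $p$ then have positive measure. A second application of Fubini's theorem provides the required $a$. ■

## 6 Examples and Limitations

### Algebraic Programs

Consider a program built from the rounding of $t$, the four arithmetic operations, and square roots, with rational constants allowed as operands. Assume that, in exact arithmetic on an open interval, no computed quantity is constant, no divisor vanishes, and all arguments of square roots are positive. We verify that Theorem 5.3 applies near every point outside a discrete set.

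An operation with a constant operand is affine or is a function of one variable. The quantity in (12) is

$$2g_j'g_l'\ \text{ for } v_jv_l,\qquad -2g_i'g_l'/g_l\ \text{ for } v_j/v_l,\qquad \varphi''(g_j)\,(g_j')^2\ \text{ for } \varphi(v_j).$$

For a nonaffine operation, none of these vanishes identically. The program is therefore nondegenerate away from a discrete set.

For (15), take a rational $t_*\in I$. All derivatives of $\Gamma'$ at $t_*$ are algebraic numbers. By (16), for each $n\ne0$ some $n\cdot\Gamma^{(l+1)}(t_*)$ with $l\le r$ is nonzero. After a fixed denominator is cleared, it is a nonzero algebraic integer in a fixed number field, and its conjugates are $O(|n|)$. Its norm has modulus at least one, so its own modulus is at least $c|n|^{-A}$. Since it is also bounded by $C\max_I|n\cdot\Gamma'|$, condition (15) follows.

With rounding to nearest, two familiar families of these programs are also balanced. The first consists of programs that use only addition, subtraction, multiplication, and dyadic constants, because all $g_i$ are then polynomials with dyadic coefficients. The second is the function of [12, Figure 1], which takes a fixed number of square roots and then squares repeatedly. Its intermediate results are positive powers of $t$, so zero is their only constant combination.

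### Limitations

Our results hold for a fixed program as the precision grows. Section 3 gives no rate of convergence. In Sections 4 and 5 the constants, the exponent $\kappa$, and the powers of the logarithms depend on the program. We report no experiments and do not claim that Algorithm 5.1 is efficient for a large simulation in double precision. For example, the bias observed in [12] with thirty square roots in double precision is absent from the limit studied here.

Some restriction on the program is necessary, even for Section 3. If constants may depend on $p$, then $\mathrm{fl}(1+\sqrt u\,t)$ has sawtooth noise whose period is of order $\sqrt u$, and pairwise independence fails on smaller scales. Regularity also excludes inexact operations whose exact result is identically zero, as may occur in an iteration that is continued past exact termination. Finally, Theorem 5.4(b) leaves open whether an adaptive method can improve on $u/K$.

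## References

[1] J. Beck, *Probabilistic Diophantine approximation, I. Kronecker sequences*, Annals of Mathematics, 140 (1994).

[2] A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, Journal of the American Mathematical Society, 12 (1999), pp. 981–1015.

[3] P. Carbone and D. Petri, *Performance of stochastic and deterministic dithered quantizers*, IEEE Transactions on Instrumentation and Measurement, 49 (2000), pp. 337–340.

[4] G. Constantinides, F. Dahlqvist, Z. Rakamarić, and R. Salvia, *Rigorous roundoff error analysis of probabilistic floating-point computations*, arXiv:2105.13217, 2021.

[5] P. Diamond and I. Vladimirov, *Asymptotic independence and uniform distribution of quantization errors for spatially discretized dynamical systems*, International Journal of Bifurcation and Chaos, 8 (1998), pp. 1479–1490.

[6] R. M. Gray, *Quantization noise spectra*, IEEE Transactions on Information Theory, 36 (1990), pp. 1220–1244.

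[7] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, second ed., SIAM, 2002.

[8] A. Joffe, *On a set of almost deterministic k-independent random variables*, Annals of Probability, 2 (1974), pp. 161–162.

[9] H. Li, H. Lam, and Y. Peng, *Near-oracle robustification of finite-difference stochastic gradient estimators via cheap pilot calibration*, arXiv:2607.23725, 2026.

[10] M. Menickelly, *Estimating computational noise on parametric curves*, arXiv:2401.10757, 2024.

[11] J. J. Moré and S. M. Wild, *Estimating computational noise*, SIAM Journal on Scientific Computing, 33 (2011), pp. 1292–1314.

[12] J. J. Moré and S. M. Wild, *Estimating derivatives of noisy simulations*, Preprint ANL/MCS-P1785-0810, Argonne National Laboratory, 2010.

[13] W. M. Schmidt, *Metrical theorems on fractional parts of sequences*, Transactions of the American Mathematical Society, 110 (1964), pp. 493–518.

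[14] H.-J. M. Shi, Y. Xie, M. Q. Xuan, and J. Nocedal, *Adaptive finite-difference interval estimation for noisy derivative-free optimization*, arXiv:2110.06380, 2021.

[15] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Mathematical Journal, 84 (1996), pp. 497–540.

[16] V. V. Voevodin, *The asymptotic distribution of round-off errors in linear transformations*, USSR Computational Mathematics and Mathematical Physics, 7 (1967).
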